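# Which constraints admit a landing flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landing flow on the Stiefel manifold needs no matrix inversion and no threshold on its penalty parameter, because its tangent term has quadratic coefficients and is orthogonal to its normal term. We ask which other constraints allow this. For quadratic constraints whose span contains a definite form, we show that a Riemannian gradient with quadratic coefficients exists on the level sets if and only if these are locally the level sets of a Jordan algebra. The feasible set is then built from real, complex, quaternionic and Clifford analogues of the Stiefel manifold. One formula gives the gradient in all cases, including those where the level sets are not group orbits, and the resulting flow converges to the set of critical points from almost every initial point. For arbitrary smooth constraints, we prove that each component of the feasible set must belong, in suitable affine coordinates, to a partition of the space into equidistant algebraic submanifolds. In codimension two, this leaves exactly the isoparametric hypersurfaces.

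## 1. Introduction

We are interested in the problem
$$\min_{x\in\mathbb R^N} f(x)\quad\text{s.t.}\quad x\in\mathcal M,\tag{1}$$
where $f$ is continuously differentiable and $\mathcal M$ is a nonempty compact smooth submanifold. For the Stiefel manifold $\{X\in\mathbb R^{n\times p}:X^\top X=I_p\}$, Gao et al. (2022), extending Ablin and Peyré (2022), solve (1) with the *landing flow*
$$\dot X=-\big(GX^\top X-XG^\top X\big)-\lambda X(X^\top X-I_p),\qquad G=\nabla f(X).\tag{2}$$
The first term, called the relative gradient, is linear in $G$ with coefficients of degree two in $X$, so it can be evaluated by matrix products alone. Gao et al. (2022) show that it is also a Riemannian gradient on every *layer* $\{X^\top X=M\}$. It is therefore orthogonal to the second term, and the flow lands for every $f$ and every $\lambda>0$. The algorithms of Ablin et al. (2024) rest on these properties.

Flows with a tangent and a normal term exist for general equality constraints; see Yamashita (1980), Feppon et al. (2020), Schechtman et al. (2023), and Goyens and Feppon (2026). Their tangent term is a projection, which in general requires solving a linear system. Even on the Stiefel manifold, the gradients computed by Goyens et al. (2025) for a one-parameter family of metrics contain $(X^\top X)^{-1}$, except for the metric that gives (2). The classical source of inversion-free gradients is a group action (Helmke and Moore, 1994). To our knowledge, it has not been asked whether a group is needed, or which constraints admit a field like (2) at all.

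This paper gives three answers.

- For quadratic constraints whose span contains a definite form, a relative gradient of degree two exists if and only if the layers are locally those of a Jordan algebra (Theorem 4). This yields a complete list, and a group is not needed. By contrast, $m$ generic constraints require degree at least $m+1$.
- For arbitrary constraints, quadratic coefficients and orthogonality force each component of $\mathcal M$ to belong to an equidistant partition of $\mathbb R^N$ (Theorem 10). In codimensions one and two, we obtain necessary and sufficient conditions.
- The global convergence theorem of Gao et al. (2022) holds on the Stiefel manifold of every Jordan algebra (Theorem 13).

The closest geometric work is that of Mendes and Radeschi (2020a,b, 2023). They show that equidistant partitions correspond to algebras of polynomials preserved by the Laplacian, and that the quadratic forms in such an algebra constitute a Jordan algebra. We use their structure theorems. Our contribution is to derive these structures from the degree of a gradient, and to construct the gradient from the Jordan algebra. Stiefel manifolds of Jordan algebras appear in Faraut and Korányi (1994, Ch. XVI). For one Clifford example, the octonionic Hopf foliation of $\mathbb R^{16}$, polynomial tangent fields were constructed by Nahari and Strobl (2024).

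Notation is fixed in §2, and §3 defines landing flows on a submanifold. The constraints that admit them are studied in §4. We prove convergence in §5 and conclude in §6.

## 2. Notation

The Euclidean and Frobenius inner products are both written $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. We write $\mathcal S^N_{\rm sym}$ and $\mathcal S^N_{\rm skew}$ for the symmetric and skew-symmetric $N\times N$ matrices, $\operatorname{sym}(Z)=\frac12(Z+Z^\top)$, and $a_+=\max(a,0)$. We set
$$C\circ D=\tfrac12(CD+DC),\qquad [C,D]=CD-DC.$$

A *Jordan algebra* is a subspace $\mathcal J\subseteq\mathcal S^N_{\rm sym}$ that contains $I$ and is closed under squaring, or equivalently under $\circ$. It contains all polynomials in any of its elements. A *Clifford system* is a family $P_0,\dots,P_k\in\mathcal S^N_{\rm sym}$, $k\ge1$, with $P_i\circ P_j=\delta_{ij}I$. Together with $I$, it spans a Jordan algebra.

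For a subspace $\mathcal L\subseteq\mathcal S^N_{\rm sym}$, let $\mathcal Lx=\{Cx:C\in\mathcal L\}$. The *layers* of $\mathcal L$ are the common level sets of the forms $\langle x,Cx\rangle$, $C\in\mathcal L$. A point is *regular* if it maximizes $\dim\mathcal Lx$. The regular points form an open dense set, in which the layers are submanifolds with normal spaces $\mathcal Lx$.

## 3. Landing flow on a submanifold

We consider the *landing system*
$$\dot x=-A(x)\nabla f(x)-\lambda\nabla\mathcal N(x),\qquad\lambda>0,\tag{3}$$
and retain from (2) the following properties.

**Definition 1.** $(A,\mathcal N)$ is a *landing pair* for $\mathcal M$ if

- (L1) $A:\mathbb R^N\to\mathcal S^N_{\rm sym}$ is polynomial of degree at most two, and $A(x)\succeq0$ for all $x$;
- (L2) the range of $A(x)$ is $\mathrm T_x\mathcal M$ for all $x\in\mathcal M$;
- (L3) $\mathcal N\ge0$ is continuously differentiable and coercive, with zero set $\mathcal M$;
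- (L4) $A(x)\nabla\mathcal N(x)=0$ for all $x$.

Given (L1), condition (L2) says that $A\nabla f$ is the gradient of $f$ for some Riemannian metric on $\mathcal M$. Condition (L4) says that the two terms of (3) are orthogonal. Taking $f$ linear shows that it is necessary and sufficient for $\mathcal N$ to be nonincreasing for every objective. The definition is affinely invariant: under $x=Ty+b$, one replaces $A(x)$ by $T^{-1}A(Ty+b)T^{-\top}$.

Every orbit $\mathcal M=\Gamma x_0$ of a compact group $\Gamma\subseteq\mathrm O(N)$ has a landing pair, namely
$$A(x)=\sum_a(W_ax)(W_ax)^\top,\qquad \mathcal N(x)=\sum_j\big(F_j(x)-F_j(x_0)\big)^2.\tag{4}$$
Here the $W_a$ span the Lie algebra of $\Gamma$, and the $F_j$ include $\|x\|^2$ and generate the invariant polynomials.

With any $A$ we associate the form
$$H(x,\xi):=\langle\xi,A(x)\xi\rangle .$$
Our necessary conditions come from the fact that, in degree two, the point and the gradient can be exchanged. This is the familiar symmetry of sectional curvature. The same forms arise in polynomial diffusions on the sphere (Larsson and Pulido, 2017).

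**Lemma 2.** *Let $A:\mathbb R^N\to\mathcal S^N_{\rm sym}$ be polynomial of degree at most two, with $A(x)x=0$ for all $x$. Then $A$ is homogeneous of degree two, and $H(x,\xi)=H(\xi,x)$.*

*Proof.* Each homogeneous part $A_i$ satisfies $A_i(x)x=0$, so $A_0=0$. The trilinear form $\langle a,A_1(b)c\rangle$ is symmetric in $(a,c)$ and skew in $(b,c)$. A cyclic permutation of its arguments thus changes its sign. This permutation has order three, so $A_1=0$.

Now write $H(x,\xi)=h(x,x;\xi,\xi)$, where $h$ is multilinear and symmetric within each pair of arguments. Differentiating $h(x,x;x,\xi)=0$ with respect to $x$ in the direction $\xi$ gives
$$H(x,\xi)=-2h(x,\xi;x,\xi).$$
The right-hand side is symmetric in $x$ and $\xi$. ∎

## 4. Characterization of the constraints

We first construct a relative gradient for every Jordan algebra. We then show that no other quadratic constraints have one of degree two, and finally turn to general constraints.

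### 4.1 Relative gradient of a Jordan algebra

Let $\mathcal J$ be a Jordan algebra, and let $[\mathcal J,\mathcal J]\subseteq\mathcal S^N_{\rm skew}$ be the span of its commutators. Let $\Pi_{\rm s}$ and $\Pi_{\rm a}$ be the orthogonal projections of $\mathbb R^{N\times N}$ onto $\mathcal J$ and $[\mathcal J,\mathcal J]$, and set $\Pi=\Pi_{\rm s}+\Pi_{\rm a}$. Define
$$\chi(x):=\Pi(xx^\top)\in\mathcal J,\qquad A_{\mathcal J}(x)\xi:=\Pi(xx^\top)\,\xi-\Pi(x\xi^\top)\,x.\tag{5}$$
Since
$$\langle\chi(x),C\rangle=\langle x,Cx\rangle\quad\text{for all }C\in\mathcal J,\tag{6}$$
the layers of $\mathcal J$ are the level sets of $\chi$.

**Proposition 3.** *For every $x$, the matrices $\chi(x)$ and $A_{\mathcal J}(x)$ are symmetric positive semidefinite, and $\mathcal Jx\subseteq\ker A_{\mathcal J}(x)$. Equality holds at every regular point. Every point with $\chi(x)\succ0$ is regular.*

*Proof.* Write $\chi=\chi(x)$ and $A=A_{\mathcal J}(x)$. The symmetry of $A$ follows from
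$$\langle\eta,A\xi\rangle=\langle\eta,\chi\xi\rangle-\langle\Pi_{\rm s}(\xi x^\top),\Pi_{\rm s}(\eta x^\top)\rangle+\langle\Pi_{\rm a}(\xi x^\top),\Pi_{\rm a}(\eta x^\top)\rangle.\tag{7}$$

We claim that
$$\Pi(xx^\top C)=\chi C\quad\text{for all }C\in\mathcal J.\tag{8}$$
The matrix $\chi C=\chi\circ C+\frac12[\chi,C]$ lies in the range of $\Pi$. For $Z$ in this range,
$$\langle(xx^\top-\chi)C,Z\rangle=\langle xx^\top-\chi,\operatorname{sym}(ZC)\rangle,$$
so by (6) it suffices to check that $\operatorname{sym}(ZC)\in\mathcal J$. This is clear for $Z\in\mathcal J$. For $Z=[D,E]$ with $D,E\in\mathcal J$, it follows from
$$\operatorname{sym}(ZC)=2\big(D\circ(E\circ C)-E\circ(D\circ C)\big).$$
This proves (8), and hence $ACx=\chi Cx-\chi Cx=0$.

If $E$ is the spectral projection of $\chi$ for an eigenvalue $\mu$, then $E\in\mathcal J$, and (6) gives
$$\mu\operatorname{tr}E=\|Ex\|^2.\tag{9}$$
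Thus $\chi\succeq0$. For $\xi\perp\mathcal Jx$ we have $\Pi_{\rm s}(\xi x^\top)=0$, so (7) gives $\langle\xi,A\xi\rangle\ge\langle\xi,\chi\xi\rangle\ge0$. Therefore $A\succeq0$.

Let $x$ be regular, and suppose that $\ker A$ contains a nonzero $\xi\perp\mathcal Jx$. Then $\chi\xi=0$. The projection $E\in\mathcal J$ onto $\ker\chi$ satisfies $E\xi=\xi$ and, by (9), $Ex=0$. Choose $C_1,\dots,C_r\in\mathcal J$ such that the $C_ix$ form a basis of $\mathcal Jx$. For small $t\ne0$, the vectors $C_i(x+t\xi)$ and $t^{-1}E(x+t\xi)=\xi$ are linearly independent. This contradicts the maximality of $r$.

Finally, if $\chi\succ0$, then $\|Cx\|^2=\langle\chi,C^2\rangle>0$ for every nonzero $C\in\mathcal J$, so $x$ is regular. ∎

Hence, on the regular set, $A_{\mathcal J}\nabla f$ is the Riemannian gradient of $f$ on every layer, for the metric given by the inverse of $A_{\mathcal J}(x)$ on the tangent space.

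If $\mathbb R^N=\mathbb R^{n\times p}$ and $\mathcal J$ consists of the maps $X\mapsto XS$ with $S\in\mathcal S^p_{\rm sym}$, then $\chi(X)$ is right multiplication by $X^\top X/n$, and
$$nA_{\mathcal J}(X)G=GX^\top X-XG^\top X,$$
which is the relative gradient in (2). For a Clifford system, the matrices $I$, $P_i$ and $P_iP_j$ ($i<j$) are orthogonal with squared norm $N$, so
$$
\begin{aligned}
NA_{\mathcal J}(x)\xi={}&\|x\|^2\xi-\langle x,\xi\rangle x+\sum_i\big(\langle x,P_ix\rangle P_i\xi-\langle P_ix,\xi\rangle P_ix\big)\\
&+\sum_{i<j}\langle P_iP_jx,\xi\rangle P_iP_jx .
\end{aligned}
$$

The latter field need not come from a group as in (4). Take the Clifford system $P_0,\dots,P_8$ of size $16$, which generates the algebra $\mathbb R^{16\times16}$. Let it act on the columns of $X\in\mathbb R^{16\times n}$, $n\ge2$. The layer $\{\chi=I\}$ is, up to scale, the manifold of orthonormal pairs of vectors with $n$ octonionic entries. It has dimension $16n-10$.

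A linear field $x\mapsto Wx$ tangent to all layers satisfies $W^\top C+CW=0$ for all $C\in\mathcal J$. Thus $W$ is skew and commutes with the $P_i$, so it has the form $X\mapsto X\varOmega$ with $\varOmega\in\mathcal S^n_{\rm skew}$. At any point, these fields span at most $n(n-1)/2$ dimensions if $n\le16$, and at most $16n-136$ if $n\ge16$. Both numbers are smaller than $16n-10$.

### 4.2 Quadratic constraints

Let
$$\mathcal M=\{x:\langle x,C_ix\rangle=c_i,\ i=1,\dots,m\},\qquad\mathcal L=\operatorname{span}(C_1,\dots,C_m)\subseteq\mathcal S^N_{\rm sym}.$$
We assume that $\mathcal L$ contains a positive-definite matrix. After a linear change of variables, $I\in\mathcal L$.

A *relative gradient* for $\mathcal L$ is a polynomial map $A:\mathbb R^N\to\mathcal S^N_{\rm sym}$ such that $\ker A(x)=\mathcal Lx$ on some nonempty open set. Then $A(x)Cx=0$ identically for $C\in\mathcal L$. This definition covers every polynomial formula $A\nabla f$ for the Riemannian gradient on the layers, whatever the metrics.

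**Theorem 4** (Quadratic constraints). *Let $\mathcal J$ be the smallest Jordan algebra containing $\mathcal L$. The following are equivalent:*

- *(a) $\mathcal L$ has a relative gradient of degree at most two;*
- *(b) $C^2x\in\mathcal Lx$ for all $C\in\mathcal L$ and all $x$ regular for $\mathcal L$;*
- *(c) $\mathcal Jx=\mathcal Lx$ for all $x$ regular for $\mathcal L$.*

*In that case, $A_{\mathcal J}(x)\succeq0$ has kernel $\mathcal Lx$ at every regular point.*

*Proof.* (a)⇒(c). Let $\mathfrak g$ be the Lie algebra of the group of invertible linear maps of $(x,\xi)\in\mathbb R^{2N}$ that preserve $H$. For $C\in\mathcal S^N_{\rm sym}$, set
$$e_C=\begin{bmatrix}0&0\\C&0\end{bmatrix}.$$
The derivative of $H$ along the linear field $e_C$ is $2\langle\xi,A(x)Cx\rangle$. Hence
$$\mathcal K:=\{C:e_C\in\mathfrak g\}=\{C:A(x)Cx=0\text{ for all }x\}\supseteq\mathcal L.$$
By Lemma 2, exchanging $x$ and $\xi$ preserves $H$. Conjugating $e_I$ by this exchange shows that $e_I^\top\in\mathfrak g$. As in the Tits–Kantor–Koecher construction, we have
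$$[e_C,e_I^\top]=\begin{bmatrix}-C&0\\0&C\end{bmatrix},\qquad\big[[e_C,e_I^\top],e_C\big]=2e_{C^2}.$$
Thus $\mathcal K$ is a Jordan algebra, and it contains $\mathcal J$. It follows that $\mathcal Jx\subseteq\ker A(x)=\mathcal Lx$ on an open set. The maximal dimensions of $\mathcal Jx$ and $\mathcal Lx$ therefore agree, which gives (c).

(c)⇒(a). Under (c), the two maximal dimensions agree, so a point regular for $\mathcal L$ is regular for $\mathcal J$. Proposition 3 gives (a) and the last assertion.

(c)⇒(b) is immediate.

(b)⇒(c). Near a regular point, choose forms $q_i(x)=\langle x,D_ix\rangle$, $D_i\in\mathcal L$, whose gradients form a basis of $\mathcal Lx$. Locally, a smooth function has its gradient in $\mathcal Lx$ if and only if it is a smooth function of $q=(q_i)$. By (b) and polarization,
$$\langle\nabla q_i,\nabla q_j\rangle=4\langle x,(D_i\circ D_j)x\rangle$$
is a function of $q$. By the chain rule, $\|\nabla u\|^2$ is then a function of $q$ whenever $u$ is. Applying this to $u=\langle x,Cx\rangle$ shows that the space
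$$\{C\in\mathcal S^N_{\rm sym}:Cx\in\mathcal Lx\text{ for all regular }x\}$$
is closed under squaring. It contains $\mathcal L$, and hence $\mathcal J$. ∎

We now use the structure theorem that follows from Jordan et al. (1934); see Mendes and Radeschi (2020a, proof of Theorem B). In a suitable orthonormal basis, every Jordan algebra in $\mathcal S^N_{\rm sym}$ is a block-diagonal direct sum of algebras of two kinds. The first consists of the Hermitian $p\times p$ matrices over $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, acting on $\mathbb K^{n\times p}$ from the right. The second is the span of $I$ and a Clifford system.

**Corollary 5.** *Suppose that $C_1x,\dots,C_mx$ are linearly independent on $\mathcal M$, and that $\mathcal L$ has a relative gradient of degree at most two. In suitable orthonormal coordinates, every connected component of $\mathcal M$ is a connected component of a product of sets of the forms*
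$$\{X\in\mathbb K^{n\times p}:X^*X=M\},\qquad\{x:\|x\|^2=a,\ \langle x,P_ix\rangle=b_i,\ i=0,\dots,k\},$$
*where $(P_i)$ is a Clifford system. Conversely, the equations of any such product have a relative gradient of degree at most two.*

*Proof.* All points of $\mathcal M$ are regular. By Theorem 4(c), the map $\chi$ of $\mathcal J$ is locally constant on $\mathcal M$. Moreover, a layer of $\mathcal J$ that meets $\mathcal M$ is contained in $\mathcal M$. Each component of $\mathcal M$ is thus a component of a layer of $\mathcal J$, and the structure theorem applies. The converse is Proposition 3. ∎

For instance, unit-norm tight frames are obtained by fixing both $X^\top X$ and the row norms of $X\in\mathbb R^{n\times p}$, $n>p\ge2$. Here $\mathcal L$ consists of the maps $X\mapsto DX+XS$ with $D$ diagonal and $S$ symmetric, so $\mathcal J$ contains $X\mapsto DXS$. Consequently, $\mathcal JX=\mathbb R^{n\times p}$ when no row of $X$ vanishes. Since $\dim\mathcal L=n+p(p+1)/2-1<np$, no choice of metrics gives a relative gradient of degree two.

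The same method determines all relative gradients of degree two for the Stiefel manifold.

**Proposition 6.** *Let $2\le n$ and $p\le n$. Every relative gradient of degree at most two for the constraint $X^\top X=I_p$ has the form*
$$A(X)G=\mathcal R\big(GX^\top-XG^\top\big)\,X,$$
*where $\mathcal R$ is a self-adjoint linear operator on $\mathcal S^n_{\rm skew}$. If $A(UX)(UG)=U\,A(X)G$ for all $U\in\mathrm O(n)$, then $\mathcal R$ can be taken to be a scalar.*

*Proof.* The form $H(X,G)$ is invariant under $G\mapsto G+XS$ for $S\in\mathcal S^p_{\rm sym}$. By Lemma 2, it is also invariant under $X\mapsto X+GS$. These maps generate $\mathrm{Sp}(2p,\mathbb R)$, acting on the rows of $[X\ G]$.

By the first fundamental theorem of invariant theory (Weyl, 1939), the invariant polynomials are generated by the symplectic products of the rows. These are the entries of $\psi=GX^\top-XG^\top$. As $H$ is homogeneous of degree four, $H=\frac12\langle\psi,\mathcal R(\psi)\rangle$ for a self-adjoint $\mathcal R$. Differentiating in $G$ gives the formula.

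In the equivariant case, averaging $\mathcal R$ over $\mathrm O(n)$ does not change $H$. The average is a scalar, because $\mathrm O(n)$ acts irreducibly on $\mathcal S^n_{\rm skew}$. ∎

Thus, up to a constant factor, the metrics of Gao et al. (2022) are the only $\mathrm O(n)$-invariant metrics on the layers whose gradient has degree two. We next show that the degree jumps under a generic perturbation of the constraints.

**Proposition 7.** *Let $1\le m<N$ and $C_1=I$. There is always a relative gradient of degree at most $2m$. For $(C_2,\dots,C_m)$ outside a proper algebraic subset, every relative gradient has degree at least $m+1$.*

*Proof.* Let the columns of $Y(x)$ be a subfamily of the $C_ix$ that forms a basis of $\mathcal Lx$ near a regular point. Then $\det(Y^\top Y)I-Y\operatorname{adj}(Y^\top Y)Y^\top$ proves the first assertion.

A relative gradient is nonzero because $m<N$. The identities $A(x)C_kx=0$ form a linear system for the coefficients of a symmetric $A$ of degree at most $m$. Having only the trivial solution is a Zariski-open condition on $(C_2,\dots,C_m)$, so one example suffices.

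Take $C_k=\operatorname{diag}(b_k)$ with $b_k=(1^{k-1},\dots,N^{k-1})^\top$. Any $m$ rows of $[b_1\cdots b_m]$ are independent. Hence a nonzero vector orthogonal to all $b_k$ has at least $m+1$ nonzero entries. Let $A\neq0$ be a solution of any degree, and let $x^\alpha S$ be a nonzero term of the matrix polynomial $\operatorname{diag}(x)A(x)\operatorname{diag}(x)$. Then $S$ is symmetric and $Sb_k=0$ for all $k$.

Suppose that $S$ has $s$ nonzero rows and $t$ nonzero diagonal entries, so $s\ge m+1$. We have $\alpha_i\ge1$ if row $i$ is nonzero, and $\alpha_i\ge2$ if $S_{ii}\ne0$. Thus $\deg A\ge s+t-2$, and it remains to show that $s+t\ge m+3$.

If $s=m+1$, then $t=s$ and the bound holds. The only other case to exclude is $s=m+2$, $t=0$. There, all off-diagonal entries of the nonzero $s\times s$ block are nonzero, so its principal $3\times3$ minors $2S_{ij}S_{jl}S_{li}$ do not vanish. This contradicts $\operatorname{rank}S\le s-m=2$. ∎

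For the Stiefel constraints with $p\ge2$, arbitrarily small perturbations therefore raise the least degree from $2$ to at least $p(p+1)/2+1$.

### 4.3 General constraints

We now assume only that $(A,\mathcal N)$ is a landing pair. No equations for $\mathcal M$ and no layers are given.

Call a locally Lipschitz function $w$ *basic* if $A\nabla w=0$ almost everywhere. Sums, products and positive parts of basic functions are basic, and $\mathcal N$ is basic. Let $\mathcal B$ be the algebra of basic polynomials.

The operator $\mathcal Gu:=\operatorname{div}(A\nabla u)$ does not raise the degree of polynomials. For polynomials $u,v$ and a compactly supported basic $w$, integration by parts gives
$$\int v\,(\mathcal Gu)\,w\,\mathrm dx=-\int\langle\nabla v,A\nabla u\rangle\,w\,\mathrm dx,\qquad\text{and so}\qquad\int(\mathcal Gu)\,w\,\mathrm dx=0.\tag{10}$$
Take $w=(1-\mathcal N)_+$, which is positive on a nonempty open set. Then $\mathcal G$ is self-adjoint on polynomials for the inner product $\int uvw\,\mathrm dx$. Taking $v=u$ and using $A\succeq0$ shows that its kernel is $\mathcal B$.

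**Proposition 8.** *After an affine change of coordinates, $A(x)x=0$ for all $x$.*

*Proof.* Since $\mathcal G$ is self-adjoint on the polynomials of degree at most two, we can write $\|x\|^2=Q+\mathcal Gu$ with $Q\in\mathcal B$ of degree at most two. By (10),
$$\int(\|x\|^2-Q)\,w\,\mathrm dx=0\tag{11}$$
for every compactly supported basic $w$.

Given $R>0$, let $\tau$ be the maximum of $\mathcal N$ on $\{\|x\|^2\le R\}$. For $\tau'>\tau$, take
$$w=(R-Q)_+\,(\mathcal N-\tau)_+\,(\tau'-\mathcal N)_+ .$$
Wherever $w>0$, we have $\|x\|^2>R>Q$, so (11) forces $w=0$. As $\tau'$ is arbitrary, $Q\ge R$ outside the compact set $\{\mathcal N\le\tau\}$.

Hence $Q$ is coercive, and its Hessian is positive definite. In suitable affine coordinates, $Q$ equals $\|x\|^2$ plus a constant, and $A\nabla Q=0$ is the claim. ∎

We work in these coordinates from now on, so Lemma 2 applies.

**Proposition 9.** *The algebra $\mathcal B$ contains $\|x\|^2$ and is preserved by the Laplacian $\Delta$. Every compactly supported basic function is constant on the common level sets of $\mathcal B$.*

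*Proof.* Proposition 8 gives $\|x\|^2\in\mathcal B$. Let $K(x,y)=\kappa(\|x-y\|^2)$ with $\kappa$ smooth. Since $A(x)x=0$, we have $A(x)\nabla_xK=-2\kappa'A(x)y$, and
$$\mathcal G_xK=4\kappa''H(x,y)-4\kappa'\sum_ih(x,e_i;e_i,y).$$
Here $(e_i)$ is the standard basis and $h$ is as in the proof of Lemma 2. By that lemma and polarization, $h(a,b;c,d)=h(c,d;a,b)$. The right-hand side is therefore symmetric in $x$ and $y$, that is,
$$\mathcal G_xK=\mathcal G_yK.\tag{12}$$

Let $K$ be the heat kernel and $F\in\mathcal B$. Then (12) and integration by parts give $\mathcal Ge^{t\Delta}F=e^{t\Delta}\mathcal GF=0$. Since $e^{t\Delta}F=\sum_jt^j\Delta^jF/j!$ is a finite sum, $\Delta F\in\mathcal B$.

Now let $w$ be basic with support in $\{\|x\|\le R\}$. Take $\kappa_j(s)=a_j(4R^2-s)^j$, where $a_j$ is chosen so that $\kappa_j(\|z\|^2)$ has integral one over $\{\|z\|\le2R\}$. The functions
$$F_j(x)=\int\kappa_j(\|x-y\|^2)\,w(y)\,\mathrm dy$$
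are polynomials, and $\mathcal GF_j=0$ by (12) and (10). As in Landau's proof of the Weierstrass theorem, $F_j\to w$ uniformly on $\{\|x\|\le R\}$. Since $F_j\in\mathcal B$ and $R$ can be arbitrarily large, the last assertion follows. ∎

Sets are *pairwise equidistant* if, for any two of them $L$ and $L'$, the function $\operatorname{dist}(\cdot,L')$ is constant on $L$. We use the following result of Mendes and Radeschi (2020b, Theorem 8; 2023, Theorems A and F). If an algebra of polynomials contains $\|x\|^2$ and is preserved by $\Delta$, then its common level sets are smooth, possibly disconnected, pairwise equidistant submanifolds.

**Theorem 10** (General constraints). *Let $(A,\mathcal N)$ be a landing pair for $\mathcal M$. In suitable affine coordinates, there is a partition of $\mathbb R^N$ into compact, smooth, algebraic, pairwise equidistant submanifolds, each contained in a sphere about the origin or equal to $\{0\}$, such that every connected component of $\mathcal M$ is a member. Moreover, $\mathcal N$ is constant on each member, and $A\nabla f$ is tangent to each member for every $f$.*

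*Proof.* Take the common level sets of $\mathcal B$. By Proposition 9 and the result just quoted, they form a partition of the stated kind. They are invariant under the fields $x\mapsto A(x)v$, $v\in\mathbb R^N$, so the range of $A$ is tangent to them. Proposition 9 applied to $(\tau-\mathcal N)_+$, $\tau>0$, shows that $\mathcal N$ is constant on them.

Let $\mathcal M_0$ be a component of $\mathcal M$. By (L2), every $F\in\mathcal B$ is constant on $\mathcal M_0$, so $\mathcal M_0$ lies in one member. To obtain equality, we show that $\rho=\operatorname{dist}(\cdot,\mathcal M_0)$ is basic.

At almost every point $z$, we have $z=x+\xi$ and $\nabla\rho(z)=\xi/\|\xi\|$, where $x\in\mathcal M_0$ is a nearest point and $\xi\perp\mathrm T_x\mathcal M$. By Lemma 2, the identity $A(\xi)\xi=0$, and (L2),
$$H(x+\xi,\xi)=H(\xi,x+\xi)=H(\xi,x)=H(x,\xi)=0.\tag{13}$$
Since $A(z)\succeq0$, this gives $A(z)\xi=0$.

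Thus $(1-\rho)_+$ is basic, and by Proposition 9 it is constant on each member. It equals one exactly on $\mathcal M_0$, so $\mathcal M_0$ is a member. ∎

A hypersurface of a sphere is *isoparametric* if all nearby parallel hypersurfaces have constant mean curvature. These have been classified, the final cases by Miyaoka (2013) and Chi (2020). A compact connected isoparametric hypersurface of the unit sphere is either an orbit of a compact subgroup of $\mathrm O(N)$ or one of the examples of Ferus et al. (1981),
$$\Big\{x:\|x\|=1,\ \sum_i\langle x,P_ix\rangle^2=c\Big\},\qquad0<c<1,\tag{14}$$
where $(P_i)$ is a Clifford system. Infinitely many of the latter are not orbits. We use the classification only for sufficiency in the next statement.

**Corollary 11.** *Let $\mathcal M$ be connected and of positive dimension. In codimension one, $\mathcal M$ has a landing pair if and only if it is an ellipsoid. In codimension two, it has one if and only if it is affinely equivalent to an isoparametric hypersurface of the unit sphere.*

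*Proof.* Suppose that there is a landing pair. By Theorem 10 and a rescaling, $\mathcal M$ lies in the unit sphere $\mathbb S$. In codimension one, this gives $\mathcal M=\mathbb S$.

In codimension two, let $\theta$ be the signed distance to $\mathcal M$ within $\mathbb S$. Consider $z\in\mathbb S$ with $\theta(z)\ne0$ small. By continuity, $A(z)$ has rank at least $N-2$. Its kernel contains $z$ and, by (13), the independent vector $\nabla\rho(z)$. Its range is thus the tangent space of the parallel hypersurface through $z$. These hypersurfaces are connected, so every element of $\mathcal B$ is a function of $\theta$ near $\mathcal M$ in $\mathbb S$.

By Theorem 10, some $F\in\mathcal B$ is nonconstant on $\mathbb S$. Since $A$ is homogeneous, we can take $F$ homogeneous, of degree $j$. Its spherical Laplacian is
$$\Delta_{\mathbb S}F=\Delta F-j(j+N-2)F,$$
which is again a function of $\theta$. Writing $F=u(\theta)$, we have $\Delta_{\mathbb S}F=u''+u'\Delta_{\mathbb S}\theta$. As $F$ is analytic, $u'\ne0$ on a dense set. Hence $\Delta_{\mathbb S}\theta$, which gives the mean curvature of the parallel hypersurfaces, depends only on $\theta$.

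Conversely, spheres and other orbits are covered by (4). For (14), let $\mathcal J=\operatorname{span}(I,P_0,\dots,P_k)$ and $q_i=\langle x,P_ix\rangle$, and take
$$A=A_{\mathcal J}+\sum_{i<j}(P_iP_jx)(P_iP_jx)^\top,\qquad\mathcal N=(\|x\|^2-1)^2+(\|q\|^2-c)^2.$$
Conditions (L1) and (L3) are clear. Products of two or three distinct $P_i$ are skew. Hence, for $\xi=(aI+\sum_lb_lP_l)x$,
$$\langle P_iP_jx,\xi\rangle=b_iq_j-b_jq_i.$$
Therefore $A(x)$ annihilates $x$ and $\sum_lq_lP_lx$, which gives (L4).

On (14), we have $\|\xi\|^2=a^2+2a\langle b,q\rangle+\|b\|^2>0$ for $(a,b)\ne0$, because $\|q\|<1$. So $x$ is regular and $\ker A_{\mathcal J}(x)=\mathcal Jx$. As $q\ne0$, the kernel of $A(x)$ consists of those $\xi$ for which $b$ is a multiple of $q$. This is the normal space of (14), which gives (L2). ∎

## 5. Convergence of the landing flow

We now verify that the flows found above solve (1). Throughout this section, $\nabla f$ is assumed locally Lipschitz, and $\mathcal C$ is the set of critical points of $f$ on $\mathcal M$.

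**Proposition 12** (Landing without a threshold). *Let $(A,\mathcal N)$ be a landing pair with $\mathcal N$ polynomial. For every initial point, (3) has a unique solution defined for all $t\ge0$. There is $\delta>0$, independent of $f$ and $\lambda$, such that every solution entering $\{\mathcal N<\delta\}$ converges to $\mathcal C$.*

*Proof.* By (L4), $\frac{\mathrm d}{\mathrm dt}\mathcal N=-\lambda\|\nabla\mathcal N\|^2$. Solutions are therefore bounded, which gives global existence, and they are unique because the field is locally Lipschitz.

By the gradient inequality of Łojasiewicz (1963) and (L3), there are $c,\delta>0$ and $\gamma\in(0,1)$ with $\|\nabla\mathcal N\|\ge c\,\mathcal N^\gamma$ on $\{\mathcal N<\delta\}$. In this set, and as long as $\mathcal N>0$,
$$\tfrac{\mathrm d}{\mathrm dt}\mathcal N^{1-\gamma}\le-c\lambda(1-\gamma)\|\nabla\mathcal N\| .$$
Since $\nabla\mathcal N$ vanishes on $\mathcal M$, it follows that $\int_0^\infty\|\nabla\mathcal N\|\,\mathrm dt<\infty$ and $\mathcal N\to0$. Moreover,
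$$\tfrac{\mathrm d}{\mathrm dt}f=-H(x,\nabla f)-\lambda\langle\nabla f,\nabla\mathcal N\rangle,$$
so the nonnegative function $H(x,\nabla f)$ is integrable along the solution. It is uniformly continuous in $t$, and hence tends to zero. Every $\omega$-limit point $x^*$ thus lies in $\mathcal M$ and satisfies $A(x^*)\nabla f(x^*)=0$. By (L2), $x^*\in\mathcal C$. ∎

For a Jordan algebra, let
$$\mathrm{St}(\mathcal J):=\{x:\chi(x)=I\},\qquad\mathcal N_{\mathcal J}(x):=\tfrac14\|\chi(x)-I\|^2 .$$
The global analysis of Gao et al. (2022) uses a closed logistic equation for $X^\top X$. This equation holds for every Jordan algebra.

**Theorem 13** (Global convergence). *Suppose that $\mathrm{St}(\mathcal J)$ is nonempty. Then $(A_{\mathcal J},\mathcal N_{\mathcal J})$ is a landing pair for it. For every $f$, every $\lambda>0$, and every initial point $x_0$ outside the proper algebraic set $\{\det\chi=0\}$, the solution of (3) satisfies*
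$$\chi(x(t))^{-1}=I+e^{-2\lambda t}\big(\chi(x_0)^{-1}-I\big)\tag{15}$$
*and converges to $\mathcal C$.*

*Proof.* The derivative of $\chi$ at $x$ in the direction $v$ is $2\Pi_{\rm s}(xv^\top)$. It vanishes for $v\perp\mathcal Jx$ and, by (8), equals $2\chi\circ C$ for $v=Cx$, $C\in\mathcal J$. The same formula gives
$$\nabla\mathcal N_{\mathcal J}(x)=(\chi(x)-I)x\in\mathcal Jx.$$
Proposition 3 now yields (L1), (L2) and (L4). Condition (L3) follows from $\operatorname{tr}\chi(x)=\|x\|^2$.

The tangent term of (3) is orthogonal to $\mathcal Jx$, so along a solution,
$$\dot\chi=-2\lambda\,\chi(\chi-I).$$
If $\det\chi(x_0)\ne0$, then $\chi(x_0)\succ0$. The right-hand side of (15) is then positive definite for all $t\ge0$, and its inverse solves this equation. This proves (15). In particular, $\mathcal N_{\mathcal J}\to0$, and Proposition 12 applies. ∎

## 6. Conclusion

Among quadratic constraints whose span contains a definite form, a relative gradient of degree two exists exactly when the layers are locally those of a Jordan algebra. The same algebra produces the logistic equation behind global landing, and a group action is not required. For general constraints, a landing pair forces an equidistant partition, and we have determined all connected manifolds that admit one in codimensions one and two. In higher codimension, Theorem 10 is only a necessary condition: we do not know whether every connected member of such a partition admits a landing pair.

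## References

Ablin, P. and Peyré, G. (2022). Fast and accurate optimization on the orthogonal manifold without retraction. *Proc. AISTATS*, PMLR 151, 5636–5657.

Ablin, P., Vary, S., Gao, B., and Absil, P.-A. (2024). Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints. *J. Mach. Learn. Res.*, 25(389), 1–38.

Chi, Q.-S. (2020). Isoparametric hypersurfaces with four principal curvatures, IV. *J. Differential Geom.*, 115(2), 225–301.

Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

Feppon, F., Allaire, G., and Dapogny, C. (2020). Null space gradient flows for constrained optimization with applications to shape optimization. *ESAIM Control Optim. Calc. Var.*, 26, 90.

Ferus, D., Karcher, H., and Münzner, H.-F. (1981). Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 177, 479–502.

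Gao, B., Vary, S., Ablin, P., and Absil, P.-A. (2022). Optimization flows landing on the Stiefel manifold. *IFAC-PapersOnLine*, 55(30), 25–30.

Goyens, F., Absil, P.-A., and Feppon, F. (2025). Geometric design of the tangent term in landing algorithms for orthogonality constraints. arXiv:2507.15638.

Goyens, F. and Feppon, F. (2026). The Riemannian landing method: from projected gradient flows to SQP. arXiv:2603.24309.

Helmke, U. and Moore, J.B. (1994). *Optimization and Dynamical Systems*. Springer.

Jordan, P., von Neumann, J., and Wigner, E. (1934). On an algebraic generalization of the quantum mechanical formalism. *Ann. of Math.*, 35, 29–64.

Larsson, M. and Pulido, S. (2017). Polynomial diffusions on compact quadric sets. *Stochastic Process. Appl.*, 127(3), 901–926.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, 87–89. CNRS.

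Mendes, R.A.E. and Radeschi, M. (2020a). Singular Riemannian foliations and their quadratic basic polynomials. *Transform. Groups*, 25. arXiv:1611.02067.

Mendes, R.A.E. and Radeschi, M. (2020b). Laplacian algebras, manifold submetries and the inverse invariant theory problem. *Geom. Funct. Anal.*, 30. arXiv:1908.05796.

Mendes, R.A.E. and Radeschi, M. (2023). Maximality of Laplacian algebras, with applications to invariant theory. *Ann. Mat. Pura Appl.*, 202. arXiv:2012.07914.

Miyaoka, R. (2013). Isoparametric hypersurfaces with $(g,m)=(6,2)$. *Ann. of Math.*, 177, 53–110. Errata, 183 (2016), 1057–1071.

Nahari, H. and Strobl, T. (2024). The minimal Lie groupoid and infinity algebroid of the singular octonionic Hopf foliation. Preprint.

Schechtman, S., Tiapkin, D., Muehlebach, M., and Moulines, E. (2023). Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold. arXiv:2303.09261.

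Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Yamashita, H. (1980). A differential equation approach to nonlinear programming. *Math. Program.*, 18, 155–168.
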